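\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exam}{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tr{\mathrm{tr}}
\def\Id{\mathrm{Id}}
\def\ch{\mathrm{ch}}
\def\Span{\mathrm{Span}}
\def\wh{\widehat}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\F{{\mathrm{\scriptscriptstyle F}}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cG{\mathcal{G}}
\def\cA{\mathcal{A}}
\def\sd{\mathbin{\triangle}}
\def\indep{\perp\!\!\!\perp}

\begin{document}

\title{\bf Minimax Sparse Fr\'echet Sufficient Dimension Reduction with Ill-Conditioned Predictors on an Unknown Graph of Bounded Treewidth}
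\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Fr\'echet sufficient dimension reduction looks for a few linear combinations of $s$ out of $p$ predictors that explain a metric-space valued response. The existing guarantee for predictors with graphical structure needs a known graph, an irrepresentability condition, and an active set with no edge to the other predictors. Its squared error is of order $s^2\log p/n$. This paper shows that, when the graph has bounded treewidth, none of these conditions is needed, nor is any bound on the condition number. We maximize a penalized trace criterion by a local search that runs in polynomial time and does not use the graph. The estimator attains the minimax rate $s\log(ep/s)/(n\rho_d)$, where $\rho_d$ is the smallest nonzero generalized eigenvalue of the kernel matrix. It recovers the active set under a margin of the optimal order $\log p/n$. The constants depend neither on the covariance matrix nor on the treewidth. With a known graph, we also cover logarithmic treewidth, and arbitrary graphs under the earlier neighborhood condition. The main tool is an exchange property of graphical models: the difference of two sparse fits is a sum of orthogonal pieces, each of which changes only a few variables.
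\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background}

Fr\'echet regression \citep{petersen2019} relates a response $Y$ in a metric space $(\mathcal Y,m)$, such as a distribution or a point on a sphere, to predictors $X\in\R^p$. Sufficient dimension reduction (SDR; \citealt{li1991}) simplifies the problem by finding a $p\times d$ matrix $\bm\beta$ with
\begin{equation}\label{eq:sdr}
Y\indep X\mid \bm\beta^\T X .
\end{equation}
The smallest column space with this property is the central subspace. For metric-space valued responses, it can be estimated by the weighted inverse regression ensemble (WIRE) of \citet{ying2022} or by the ensembles of \citet{zhang2024}. When $p$ exceeds the sample size $n$, one assumes that only a set $S$ of $s$ predictors is active. \citet{mai2023} treat multivariate responses in this regime, and \citet{weng2024} treat general responses by penalized multitask regression.

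\citet{weng2023} brought in the graph of the precision matrix of $X$. Their Theorem 4.3 states that their graphical WIRE (GWIRE) estimator recovers $S$ and that, for orthonormal bases,
\begin{equation}\label{eq:old}
\|\wh{\bm\beta}\wh{\bm\beta}^\T-\bm\beta\bm\beta^\T\|_\F^2
=O_P\bigl(\phi_d^{-2}\,\|\Sigma_{SS}^{-1}\|_\infty^4\,s^2\log p/n\bigr).
\end{equation}
Here $\Sigma$ is the covariance matrix of $X$, and $\phi_d$ is the $d$th eigenvalue of the matrix $B$ defined in Section~\ref{sec:prelim}. We quote their result throughout for the generic case in which $B_{SS}$ has no zero entry. It assumes irrepresentability, $n\gg s^4\log p$, and entries of $B_{SS}$ of order at least $(\log p/n)^{1/2}$. It also assumes a \emph{neighborhood condition}: every neighbor of an active predictor is active. Hence $S$ must be a union of connected components, and no sparse model on a connected graph is covered. The authors leave minimax optimality open.

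For real responses, rates of order $s\log p/n$ are known for sparse sliced inverse regression \citep{lin2019,tan2020,lin2021}. The guarantees for computable estimators assume a well-conditioned $\Sigma$. Such a condition is hard to avoid even in linear regression \citep{zhang2014}, and it fails for many graphical models, for instance for a random walk.

The closest work to ours is \citet{kelner2021}, who discovered that low treewidth can replace good conditioning. For Gaussian linear regression with a known graph of treewidth $w$, they construct a basis in which an $s$-sparse vector has $O(sw\log p)$ nonzero coefficients. Their bounds on the prediction error therefore carry the product $sw\log p$. They also show that preconditioned Lasso programs can fail on every graph of large treewidth.

In this paper, we maximize a penalized trace of the WIRE matrix by local search and prove the following results.
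\begin{enumerate}[label=(\roman*)]
\item If the graph is \emph{unknown} and has treewidth at most $w$, a search with $np^{O(w)}$ evaluations attains the minimax rate $s\log(ep/s)/(n\rho_d)$ for the sufficient predictors. This holds for every $\Sigma$ and every $S$, with no factor $w$.
\item The same search recovers $S$ when omitting active variables costs order $\log p/n$ per variable. This order is optimal. The error then drops to $s/(n\rho_d)$.
\item If a tree decomposition of width $w$ is given, the rate $s\{w+\log(ep/s)\}/(n\rho_d)$ is attained in time polynomial in $n$ and $p$, whatever $w$ is.
\item On an arbitrary known graph under the neighborhood condition, $S$ is recovered under weaker sample size and signal conditions than those of \citet{weng2023}, and \eqref{eq:old} improves by a factor of order at least $s\log p$.
\end{enumerate}
The results extend to covariance matrices that are only spectrally close to a graphical model.

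Several ingredients are borrowed. The criterion is that of trace pursuit \citep{yu2016}. Stepwise and swap searches for subset selection are studied by \citet{zhang2011} and \citet{hazimeh2020}. Our margin condition follows the theory of exhaustive subset selection \citep{shen2012,guo2020}. The idea of comparing a local and a global optimum through small separators comes from geometric approximation algorithms \citep{mustafa2010,chan2012}. To our knowledge, the exchange property in Proposition~\ref{prop:exchange} is new, as is its consequence that local search needs no conditioning assumption.

\subsection{Notation}
We write $[p]=\{1,\dots,p\}$, and $J\sd T$ for a symmetric difference. For a matrix, $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and maximum row sum norms. The identity is $\Id$, the Loewner order is $\preceq$, and $P(\bm\beta)$ is the orthogonal projection onto $\Span(\bm\beta)$.

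For a Hilbert space $\cH$, we regard $D\in\cH^p$ as a matrix with rows $D_i\in\cH$. Thus $D^\T x=\sum_ix_iD_i$, and $DD^\T$ is the Gram matrix of the rows. We say that $D$ is supported on $I$ if its other rows vanish. For $H\succeq0$, let $\langle D,D'\rangle_H=\sum_{i,j}H_{ij}\langle D_i,D'_j\rangle$, with seminorm $\|\cdot\|_H$. The positive constants $C$, $c_0$ and $A_0$ depend only on the constant $\sigma$ in Assumption~\ref{C1}, and $C$ may change between occurrences.

\subsection{Organization of the paper}
Section~\ref{sec:method} introduces the criterion and Section~\ref{sec:algo} the search. The theorems are in Section~\ref{sec:theory}, followed by two examples in Section~\ref{sec:examples} and a discussion in Section~\ref{sec:discussion}. The Appendix contains the proofs.

\section{Fr\'echet SDR with graphical structure}\label{sec:method}
\subsection{Preliminary}\label{sec:prelim}

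Let $X$ have mean $\mu$ and covariance matrix $\Sigma\succ0$, and let $(\widetilde X,\widetilde Y)$ be an independent copy of $(X,Y)$. The WIRE kernel matrix and the target of GWIRE are
\[
\Lambda=-\E\{(X-\mu)(\widetilde X-\mu)^\T m(Y,\widetilde Y)\},\qquad B=\Sigma^{-1}\Lambda\Sigma^{-1}.
\]
Let $B$ have rank $d\ge1$, let $\bm\beta$ be a basis of its column space, and let $S$ index its nonzero rows. Under the usual linearity and coverage conditions, $\Span(\bm\beta)$ is the central subspace \citep{ying2022}. We denote the nonzero eigenvalues of $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ by $\rho_1\ge\dots\ge\rho_d$, and those of $B$ by $\phi_1\ge\dots\ge\phi_d$.

We take $(\mathcal Y,m)$ to be separable and of negative type, with $m\le1$. Negative type is equivalent to the existence of a map $\psi$ into a separable Hilbert space $\cH$ with $\|\psi(y)-\psi(y')\|^2=2m(y,y')$; see \citet{lyons2013}. The Euclidean, spherical geodesic, Hellinger and univariate 2-Wasserstein distances have this property, and $m\mapsto m/(1+m)$ preserves it. This covers every example of \citet{weng2023}. Remark~\ref{rem:metric} treats other metrics.

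Put $u=\psi(Y)-\E\psi(Y)$, so that $\|u\|^2\le2$ and $\E\|u\|^2\le1$. Define $\Xi=\E\{(X-\mu)u^\T\}\in\cH^p$ and $\Theta=\Sigma^{-1}\Xi$. Since $-m(Y,\widetilde Y)=\langle u,\widetilde u\rangle-\|u\|^2/2-\|\widetilde u\|^2/2$, we have
\begin{equation}\label{eq:factor}
\Lambda=\Xi\Xi^\T,\qquad B=\Theta\Theta^\T,\qquad \sum_{i=1}^d\rho_i=\|\Theta\|_\Sigma^2\le1 .
\end{equation}
Thus $\Theta$ is the coefficient of the best linear predictor of $u$, and it is supported on $S$. No linear model is assumed.

We use the losses
\[
\cL_H=\|P(H^{1/2}\wh{\bm\beta})-P(H^{1/2}\bm\beta)\|_\F^2,\qquad H\in\{\Sigma,\Id\}.
\]
The loss $\cL_{\Id}$ is the one in \eqref{eq:old}. The loss $\cL_\Sigma$ compares the sufficient predictors $\wh{\bm\beta}^\T X$ and $\bm\beta^\T X$ through their canonical correlations. The two are equivalent when $\Sigma$ is well conditioned.

\subsection{A trace criterion for WIRE}
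From independent observations $(x_l,y_l)$, $l\in[n]$, form the sample covariance matrix $\wh\Sigma$ with divisor $n$, and
\[
\wh\Lambda=-n^{-2}\sum_{l,l'}(x_l-\bar x)(x_{l'}-\bar x)^\T m(y_l,y_{l'}).
\]
For $I\subseteq[p]$, let
\[
\cR(I)=\tr(\Sigma_{II}^{-1}\Lambda_{II}),\qquad \wh\cR(I)=\tr(\wh\Sigma_{II}^{+}\wh\Lambda_{II}),
\]
where $+$ denotes the Moore--Penrose inverse. Both are zero for $I=\emptyset$. They are explained variances. Indeed, with $\wh L(D)=n^{-1}\sum_l\|u_l-\bar u-D^\T(x_l-\bar x)\|^2$,
\begin{equation}\label{eq:ls}
\cR(S)-\cR(I)=\min_D\|\Theta-D\|_\Sigma^2,\qquad \wh\cR(I)=\wh L(0)-\min_D\wh L(D),
\end{equation}
where both minima are over $D$ supported on $I$. In particular, $0\le\wh\cR(I)\le\wh L(0)\le1$. The map $\psi$ is needed only in the analysis.

\subsection{Incorporating the graph}\label{sec:graph}
Let $G$ be a graph on $[p]$. A matrix $\Sigma_0\succ0$ is \emph{Markov on $G$} if $(\Sigma_0^{-1})_{ij}=0$ for all distinct nonadjacent $i$ and $j$. A \emph{tree decomposition} of $G$ is a tree whose nodes carry subsets of $[p]$, called bags. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one, and the \emph{treewidth} of $G$ is the least possible width. Trees have treewidth one, whatever their degrees. The graph of an autoregression of order $w$, stationary or not, has treewidth at most $w$. Adding a hub joined to all predictors raises the treewidth by at most one.

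The search selects among \emph{units} $K_1,\dots,K_M$ that cover $[p]$, where $M\le p$. Unit $j$ has a cost $c_j$, which depends on a parameter $\ell\ge1$. We consider three schemes, each with an associated integer $b$.
\begin{center}
\begin{tabular}{llllc}
\toprule
Scheme & Information about $G$ & Units & Cost $c_j$ & $b$\\
\midrule
I & treewidth at most $w$ & single predictors & $1+\ell$ & $w+1$\\
II & a decomposition of width $w$ & its bags & $w+1+\ell$ & $2$\\
III & connected components & the components & $|K_j|+\ell$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
For $T\subseteq[M]$, write $K_T=\bigcup_{j\in T}K_j$ and $c(T)=\sum_{j\in T}c_j$. The criterion to be maximized is
\begin{equation}\label{eq:crit}
\Psi(T)=\wh\cR(K_T)-\lambda\,c(T).
\end{equation}

\section{Estimation procedure}\label{sec:algo}
\subsection{Local search}
Algorithm~\ref{algo} changes at most $q$ units at a time.

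\medskip
\begin{algorithm}[H]
\textbf{Input:} $\wh\Sigma$, $\wh\Lambda$, the units and their costs, $\lambda$, $q$ and $d$.\\
Set $T\gets\emptyset$.\\
\While{some $T'$ satisfies $|T'\sd T|\le q$ and $\Psi(T')>\Psi(T)+1/n$}{
$T\gets T'$.
}
Set $\wh S=K_T$. Let $\wh{\bm\beta}$ consist of the $\min(d,|\wh S|)$ leading eigenvectors of $\wh\Sigma_{\wh S\wh S}^{+}\wh\Lambda_{\wh S\wh S}$, padded with zeros.\\
\textbf{Output:} $\wh S$ and $\wh{\bm\beta}$.
\caption{Local search for sparse WIRE.}\label{algo}
\end{algorithm}
\medskip

The criterion starts at zero and never exceeds one, so there are at most $n$ moves. Each needs at most $(M+1)^q$ evaluations of $\Psi$. The proofs use only the stopping rule and the inequality $\Psi(T)\ge0$. Any starting set with $\Psi\ge0$ and any order of moves are therefore allowed.

\subsection{Implementation details}\label{sec:tuning}
Fix an integer $k\ge4$ and a number $A\ge A_0$, where $A_0$ is a sufficiently large constant. Take
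\begin{equation}\label{eq:tuning}
q=(2k+3)b,\qquad \lambda=Ak\kappa/n .
\end{equation}
In Scheme III, $q=1$ suffices. The number $\kappa\ge1$ is defined in Assumption~\ref{C3}, and equals one when $\Sigma$ is Markov on $G$. The choice $k=4$ gives all the rates below. A larger $k$ shrinks the family of competing models in the margin condition. For Scheme II, if $G$ has treewidth $w$, a decomposition of width at most $2w+1$ can be found in time $2^{O(w)}p$ \citep{korhonen2021}. This is polynomial for $w=O(\log p)$.

\section{Theoretical results}\label{sec:theory}
We begin with the deterministic fact that allows a local maximizer of \eqref{eq:crit} to be compared with a distant model.

\begin{proposition}[Exchange property]\label{prop:exchange}
Let $\Sigma_0$ be Markov on $G$, and use any of the three schemes with $q$ as in Section~\ref{sec:tuning}. Let $J,T\subseteq[M]$, and let $g,h\in\cH^p$ be supported on $K_J$ and $K_T$, respectively. There are finitely many $D_t\in\cH^p$ and $T_t\subseteq[M]$ such that
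\begin{enumerate}[label=(\alph*)]
\item $g-h=\sum_tD_t$, and the $D_t$ are pairwise orthogonal for $\langle\cdot,\cdot\rangle_{\Sigma_0}$;
\item $h+D_t$ is supported on $K_{T_t}$, $J\cap T\subseteq T_t$, and $|T_t\sd T|\le q$;
\item $\sum_t\{c(T_t)-c(T)\}\le c(J)-c(T)+(2/k)\,c(J\sd T)$;
\item $T_t\ne T$ for at most $|J\sd T|$ indices $t$, and $c(J\cup T\cup\bigcup_tT_t)\le2c(J\cup T)$.
\end{enumerate}
\end{proposition}

For a quadratic loss with Hessian $2\Sigma_0$, orthogonality makes the effects of the small moves $h\to h+D_t$ add up exactly to the effect of the move $h\to g$. No eigenvalue of $\Sigma_0$ is involved. Our statistical results use three assumptions.

\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\E\exp\{v^\T(X-\mu)\}\le\exp(\sigma^2v^\T\Sigma v/2)$ for all $v\in\R^p$.
\item\label{C2} The space $(\mathcal Y,m)$ is separable and of negative type, and $m\le1$.
\item\label{C3} There is a matrix $\Sigma_0$, Markov on $G$, with $\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$.
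\end{enumerate}

Assumption~\ref{C1} is the affine invariant form of sub-Gaussianity. Every Gaussian vector satisfies it with $\sigma=1$. It also follows from the sub-Gaussian condition of \citet{weng2023} when $\|\Sigma^{-1}\|$ is bounded. If $G$ is the graph of $\Sigma^{-1}$, as in that paper, Assumption~\ref{C3} holds with $\kappa=1$. Allowing $\kappa>1$ covers misspecified graphs. In particular, every $\Sigma$ satisfies \ref{C3} with the empty graph and $\kappa$ equal to its condition number. That special case is close to the stepwise analysis of \citet{zhang2011}.

The first theorem makes no assumption on the size of the nonzero coefficients.

\begin{theorem}\label{thm:est}
Assume \ref{C1}--\ref{C3}, and run Algorithm~\ref{algo} with any scheme and the tuning \eqref{eq:tuning}. Let $J\subseteq[M]$ satisfy $S\subseteq K_J$. For every $n$ and $x\ge1$, with probability at least $1-Ce^{-x}$,
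\begin{equation}\label{eq:est}
\cL_\Sigma\le CAk\kappa^2\,\frac{c(J)+Me^{-\ell}+x}{n\rho_d}.
\end{equation}
The same bound holds for $\cL_{\Id}$ with $\phi_d/\|\Sigma^{-1}\|$ in place of $\rho_d$.
\end{theorem}

Choosing one unit for each active predictor gives the following rates.

\begin{corollary}\label{cor:est}
Assume \ref{C1} and \ref{C2}, and let $\Sigma$ be any matrix that is Markov on $G$. Take $k=4$, $A=A_0$ and $\ell=\log(ep/s)$. With probability at least $1-Ce^{-x}$,
\[
\cL_\Sigma\le C\,\frac{s\log(ep/s)+x}{n\rho_d}\ \text{ in Scheme I},\qquad
\cL_\Sigma\le C\,\frac{s\{w+\log(ep/s)\}+x}{n\rho_d}\ \text{ in Scheme II}.
\]
If $s$ is unknown, the choice $\ell=\log(ep)$ gives these bounds with $\log(ep)$ in place of $\log(ep/s)$.
\end{corollary}

The product $w\log p$ of \citet{kelner2021} thus becomes a sum in Scheme II. In Scheme I, $w$ affects only the running time. For variable selection, put
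\[
\gamma=\frac{k+3}{k-3}+36\kappa(\kappa-1).
\]

\begin{theorem}\label{thm:sel}
Assume \ref{C1}--\ref{C3}. Use Scheme I or III with the tuning \eqref{eq:tuning}, and let $S=K_J$, which is automatic in Scheme I. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $s^2\le n\ell$; or
\item $X$ is Gaussian, \eqref{eq:sdr} holds, and $d\le\ell$.
\end{enumerate}
Suppose also that
\begin{equation}\label{eq:margin}
\cR(S)-\cR(K_T)\ge9\kappa\lambda\,c(J\setminus T)\quad\text{whenever}\quad c(T\setminus J)\le\gamma\,c(J\setminus T).
\end{equation}
Then, for every $x\ge1$, with probability at least $1-CMe^{-\ell}-Ce^{-x}$,
\begin{equation}\label{eq:oracle}
\wh S=S,\qquad \cL_\Sigma\le C\,\frac{s+x}{n\rho_d},\qquad \cL_{\Id}\le C\,\|\Sigma_{SS}^{-1}\|\,\frac{s+x}{n\phi_d}.
\end{equation}
\end{theorem}

To interpret the theorem, fix $A$ and $k$, and take $\kappa=1$ and $\ell=2\log p$. In Scheme I, condition \eqref{eq:margin} asks that a competing model lose order $\log p/n$ of explained variance for each active variable that it omits. Only models with at most $s(k+3)/(k-3)$ variables are involved. The corresponding condition for exhaustive search involves models with at most $s$ variables \citep{shen2012,guo2020}.

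There is a simple sufficient condition. Let $\Omega=\Sigma^{-1}$ and $I=S\setminus T$. The partial covariance matrix of $X_I$ given $X_T$ dominates $\Omega_{II}^{-1}$. By \eqref{eq:ls}, $\cR(S)-\cR(T)\ge\tr(B_{II})/\|\Omega_{SS}\|$. Hence \eqref{eq:margin} holds if
\begin{equation}\label{eq:betamin}
\min_{i\in S}B_{ii}\ge CAk\,\|\Omega_{SS}\|\log p/n .
\end{equation}

Scheme III covers the setting of \citet{weng2023}, on an arbitrary graph. Suppose that the hypotheses of their Theorem 4.3 hold with their penalty weights, together with \ref{C1} and \ref{C2}. Their neighborhood condition gives $S=K_J$. Their sub-Gaussian condition bounds $\|\Sigma\|$, so $\|\Sigma_{SS}^{-1}\|$ is bounded below. Their asymptotic regime then gives $s^4\log p/n\to0$, which implies (i). Since $\Sigma$ is block diagonal, \eqref{eq:margin} requires only
\[
\tr(\Sigma_{K_jK_j}B_{K_jK_j})\ge9Ak(|K_j|+2\log p)/n\qquad(j\in J).
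\]
Their signal condition makes the left side at least of order $|K_j|(\log p/n)^{1/2}$, which is far larger. So \eqref{eq:oracle} applies. Finally, \eqref{eq:factor} gives $\phi_d\le\|\Sigma_{SS}^{-1}\|\le\|\Sigma_{SS}^{-1}\|_\infty$. The last bound in \eqref{eq:oracle} is therefore smaller than \eqref{eq:old} by a factor of order at least $s\log p$. The gain is larger for weak signals, because $\phi_d^{-2}$ is replaced by $\phi_d^{-1}$.

The next result shows that the orders obtained in Scheme I cannot be improved, even for $\Sigma=\Id$, which is Markov on every graph. It adapts the usual Fano arguments \citep{tan2020,lin2021} to the WIRE matrix.

\begin{proposition}\label{prop:lower}
Assume \ref{C2}, and suppose that there are $o_0,\dots,o_d\in\mathcal Y$ and $\nu>0$ with
\[
\{m(o_0,o_i)+m(o_0,o_j)-m(o_i,o_j)\}_{i,j\in[d]}\succeq\nu\,\Id .
\]
Let $2d\le s\le p/8$, and consider models that satisfy \eqref{eq:sdr} with $X\sim N(0,\Id)$ and $|S|\le s$. The following hold for a universal constant $c_*>0$.
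\begin{enumerate}[label=(\alph*)]
\item Let $0<\rho\le\nu/(16\pi d^2)$. For every estimator there is a model with $\rho_d\ge\rho$ under which $\cL_\Sigma\ge c_*\min\{1,\nu s\log(ep/s)/(n\rho)\}$ with probability at least $1/5$.
\item Let $\tau=c_*\nu\min(\log p/n,1/s)$. For every selector there is a single index model with $\cR(S)-\cR(I)\ge\tau|S\setminus I|$ for all $I$, under which $\wh S\ne S$ with probability at least $1/5$.
\end{enumerate}
\end{proposition}

For $d=1$, the hypothesis only requires two distinct points in $\mathcal Y$.

\begin{remark}\label{rem:metric}
Negative type can be dropped from Theorem~\ref{thm:est} at the price of squaring the eigenvalue, as in \eqref{eq:old}. Assume linearity and coverage, and let $\rho_d$ be the smallest nonzero singular value of $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$. Hold out $n'$ responses $\tilde y_l$. Use $\psi(y)=\{m(y,\tilde y_l)/\sqrt{n'}\}_{l\le n'}$, and replace $m(y,y')$ by $\|\psi(y)-\psi(y')\|^2/2$; our proofs do not use the triangle inequality for $m$. The new standardized kernel matrix is the average of $\theta(\tilde y_l)\theta(\tilde y_l)^\T$. Here $\theta(y)=\mathrm{cov}\{\Sigma^{-1/2}X,m(Y,y)\}$ lies in $\Span(\Sigma^{1/2}\bm\beta)$ and has norm at most one. For a unit vector $v$ in that space, Bessel's inequality gives
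\[
\rho_d^2\le\|\E\{\Sigma^{-1/2}(X-\mu)\theta(Y)^\T v\}\|^2\le\E\{\theta(Y)^\T v\}^2 .
\]
By the matrix Chernoff bound \citep{tropp2012}, the new $d$th eigenvalue is at least $\rho_d^2/2$ with probability at least $1-d\exp(-n'\rho_d^2/8)$. On that event, \eqref{eq:est} applies with $\rho_d^2/2$ in place of $\rho_d$.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{exam}[Random walk]
Let $X_i=\xi_1+\dots+\xi_i$ with independent standard normal $\xi_j$, and list the predictors in an unknown order. The graph is a path, so the neighborhood condition fails for every nonempty $S\ne[p]$. Two of the predictors have correlation $(1-1/p)^{1/2}$, so even the smallest $2$-sparse eigenvalue of the correlation matrix is $O(1/p)$. Scheme I with $w=1$ still attains the rate $s\log(ep/s)/(n\rho_d)$. Since $\|\Omega\|\le4$, condition \eqref{eq:betamin} asks only for $B_{ii}$ of order $\log p/n$.
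\end{exam}

\begin{exam}[The moves must grow with the treewidth]
Let $v$ be the unit vector with equal positive entries on $S=[w+1]$ and zeros elsewhere. Let $X\sim N\{0,\Id-(1-\epsilon^2)vv^\T\}$ with $0<\epsilon<1$. The graph is a clique on $S$ with isolated vertices, and has treewidth $w$. Let $Y=o_1$ if $v^\T X>0$, and $Y=o_0$ otherwise. Then $\Lambda=\epsilon^2m(o_0,o_1)vv^\T/\pi$ and $\cR(S)=m(o_0,o_1)/\pi$. If $I\not\supseteq S$, then $\Sigma_{II}\succeq\Id/(w+1)$, so $\cR(I)\le(w+1)\epsilon^2$. For any $\lambda>0$ and small $\epsilon$, the empty set is therefore a local maximizer of the population criterion under moves of size $q\le w$. Thus the order $q\asymp w$ in Scheme I is needed. For $w=1$, adding one variable at a time already fails.
\end{exam}

\section{Discussion}\label{sec:discussion}
A graph among the predictors is useful even when it says nothing about the location of the active set. If its treewidth is bounded, local search gives guarantees of the same order as exhaustive search, however strongly the predictors are correlated.

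The results have limits. The exponent $q$ is large in Schemes I and II and has not been optimized, so these schemes establish polynomial-time attainability rather than a fast implementation. The tuning uses $d$ and upper bounds on $\sigma$, $\kappa$ and $w$. We leave two questions open. (a) Can the rate of Scheme I be attained on an unknown graph in time $2^{O(w)}$ times a fixed polynomial? (b) Can condition (i) of Theorem~\ref{thm:sel} be removed for non-Gaussian predictors under the linearity condition?

\appendix
\section{Proof of Proposition~\ref{prop:exchange}}

In Scheme III, $\Sigma_0$ is block diagonal. Let $D_j$ be the restriction of $g-h$ to $K_j$. Put $T_j=T\sd\{j\}$ for $j\in J\sd T$, and $T_j=T$ otherwise. Then (a)--(d) hold with $q=1$.

In Schemes I and II all costs are equal, so we may replace costs by cardinalities. Let $\cG$ be the graph $G$ in Scheme I, and the tree of the given decomposition in Scheme II. It is a graph on $[M]$ of treewidth at most $b-1$. For $R\subseteq[M]$, let $\partial R$ be the set of vertices outside $R$ with a neighbor in $R$. Let $V_R\subseteq\cH^p$ consist of the elements supported on $K_R$, and let $\Pi^0_R$ be the $\Sigma_0$-orthogonal projection onto $V_R$.

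\medskip\noindent\emph{Step 1: the Markov property.} We claim that
\begin{equation}\label{eq:markov}
\Pi^0_{R^c}V_R\subseteq V_{\partial R}.
\end{equation}
Let $\Omega^0=\Sigma_0^{-1}$, and let $D$ be supported on $I\subseteq[p]$. Its projection onto the elements supported on $I^c$ is
\[
\{(\Sigma_0)_{I^cI^c}\}^{-1}(\Sigma_0)_{I^cI}D_I=-\Omega^0_{I^cI}(\Omega^0_{II})^{-1}D_I .
\]
This is supported on the $G$-neighbors of $I$, which proves \eqref{eq:markov} in Scheme I.

In Scheme II, take $I=[p]\setminus K_{R^c}$. A variable in $K_R\setminus I$ occurs in a bag of $R$ and in a bag outside $R$. It occurs in all bags on the path between them, so it belongs to $K_{\partial R}$. A $G$-neighbor of $I$ outside $I$ shares a bag with an element of $I$. That bag is in $R$, so the neighbor belongs to $K_R\setminus I$. Now split $D\in V_R$ into its rows in $I$ and its rows in $K_R\setminus I$. The projection $\Pi^0_{R^c}$ sends the first part into $V_{\partial R}$ and fixes the second, which is already in $V_{\partial R}$.

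\medskip\noindent\emph{Step 2: nested projections.} Choose a rooted tree decomposition of $\cG$ with bags of size at most $b$. The \emph{top} of a vertex is the node nearest the root whose bag contains it. We may require that each node have at most two children and be the top of at most one vertex. A nice tree decomposition with empty root bag has these properties \citep[Lemma 7.4]{cygan2015}.

For a node $t$, let $\cA_t$ be the set of vertices whose top is $t$ or a descendant of $t$. These vertices occur only in bags at or below $t$. A vertex of $\partial\cA_t$ occurs in such a bag and has its top above $t$, so it lies in the bag of $t$. Hence $|\partial\cA_t|\le b$. If neither of $t,t'$ lies at or below the other, then $\cA_t\cup\partial\cA_t$ is disjoint from $\cA_{t'}$.

Let $Q_t=\Id-\Pi^0_{\cA_t^c}$. At the root, $Q_t=\Id$. If $t'$ is a descendant of $t$, the range of $Q_{t'}$ is contained in that of $Q_t$. By \eqref{eq:markov}, the range of $Q_t$ is
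\[
Q_tV_{\cA_t}\subseteq V_{\cA_t\cup\partial\cA_t}.
\]
For incomparable $t$ and $t'$, this range lies in $V_{\cA_{t'}^c}$, and so it is orthogonal to the range of $Q_{t'}$.

\medskip\noindent\emph{Step 3: marking.} Process the nodes from the leaves upward. The \emph{load} of a node is the sum of the amounts passed up by its children, plus one if it is the top of a vertex in $J\sd T$. Mark the node if its load is at least $(k+1)b$, or if it is the root. A marked node passes up $b$, and an unmarked node passes up its load. Every amount passed up is at most $(k+1)b-1$, so every load is less than $2(k+1)b$.

For a marked node $t$, let $\ch(t)$ be the set of marked nodes whose nearest marked proper ancestor is $t$. Define
\[
R_t=\cA_t\setminus\bigcup_{t'\in\ch(t)}\cA_{t'},\qquad
Z_t=\partial\cA_t\cup\bigcup_{t'\in\ch(t)}\partial\cA_{t'} .
\]
The sets $R_t$ partition $[M]$, and the load of $t$ equals $|R_t\cap(J\sd T)|+b|\ch(t)|$. Therefore
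\begin{equation}\label{eq:size}
|R_t\cap(J\sd T)|+|Z_t|\le(2k+3)b=q .
\end{equation}
Let $r_0$ be the number of marked nodes other than the root. Summing the loads of the marked nodes gives $|J\sd T|+br_0\ge(k+1)br_0$. The root has empty boundary, and every other boundary is counted twice in the sets $Z_t$. Hence
\begin{equation}\label{eq:sep}
br_0\le|J\sd T|/k,\qquad \sum_t|Z_t|\le2br_0\le(2/k)|J\sd T| .
\end{equation}

\medskip\noindent\emph{Step 4: the moves.} For marked $t$, set
\[
D_t=\Bigl(Q_t-\sum_{t'\in\ch(t)}Q_{t'}\Bigr)(g-h),\qquad T_t=(T\setminus R_t)\cup(J\cap R_t)\cup Z_t .
\]
By Step 2, the operators in parentheses are orthogonal projections. They sum to the identity, so their ranges are pairwise orthogonal. This proves (a).

Write $g=\sum_jg^{(j)}$ and $h=\sum_jh^{(j)}$ with summands supported on $K_j$, where $g^{(j)}=0$ for $j\notin J$ and $h^{(j)}=0$ for $j\notin T$. Put $e_R=\sum_{j\in R}(g^{(j)}-h^{(j)})$. By \eqref{eq:markov},
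\[
Q_t(g-h)=Q_te_{\cA_t}\in e_{\cA_t}+V_{\partial\cA_t}.
\]
Thus $D_t\in e_{R_t}+V_{Z_t}$. Since $h+e_{R_t}=\sum_{j\in T\setminus R_t}h^{(j)}+\sum_{j\in J\cap R_t}g^{(j)}$, the element $h+D_t$ is supported on $K_{T_t}$. Clearly $J\cap T\subseteq T_t$, and \eqref{eq:size} gives $|T_t\sd T|\le q$. This proves (b).

Next, $|T_t|-|T|\le|J\cap R_t|-|T\cap R_t|+|Z_t|$. Summing and using \eqref{eq:sep} proves (c). The second claim in (d) also follows from \eqref{eq:sep}. If $J\ne T$, then \eqref{eq:sep} shows that the number of marked nodes is $r_0+1\le|J\sd T|$. If $J=T$, only the root is marked, and $T_t=T$. This proves (d). \qed

\section{Auxiliary lemmas}

Write $\|\cdot\|_n=\|\cdot\|_{\wh\Sigma}$. Call $I\subseteq[p]$ \emph{regular} if $\frac45\Sigma_{II}\preceq\wh\Sigma_{II}\preceq\frac65\Sigma_{II}$. Let $\wh\Theta(I)$ minimize $\wh L$ among the elements supported on $I$, and abbreviate $\wh\Theta_U=\wh\Theta(K_U)$. From now on, $T$ is the final set in Algorithm~\ref{algo}, $J$ is fixed with $S\subseteq K_J$, and
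\[
a=c(J\setminus T),\quad a'=c(T\setminus J),\quad
F=\|\wh\Theta_{J\cup T}-\wh\Theta_T\|_n^2,\quad N=\|\wh\Theta_{J\cup T}-\wh\Theta_J\|_n^2 .
\]
By Pythagoras, $F=\wh L(\wh\Theta_T)-\wh L(\wh\Theta_{J\cup T})$ and $N=\wh L(\wh\Theta_J)-\wh L(\wh\Theta_{J\cup T})$. Moreover, $N$ is the minimum of $\|\wh\Theta_{J\cup T}-D\|_n^2$ over $D$ supported on $K_J$. Since $\Psi(T)\ge0$ and $\wh\cR\le1$,
\begin{equation}\label{eq:apriori}
c(T)\le1/\lambda\le n/A .
\end{equation}

\begin{lemma}\label{lem:local}
Assume \ref{C3} and $A\ge2$. If $K_U$ is regular whenever $c(U)\le2c(J\cup T)$, then
\begin{align}
F&\le3\kappa\lambda a,\label{eq:forward}\\
\Bigl(1-\frac5{2k}\Bigr)a'&\le\Bigl\{1+\frac5{2k}+9\kappa(\kappa-1)\Bigr\}a+\frac{3nN}{Ak}.\label{eq:swap}
\end{align}
\end{lemma}

\begin{proof}
Let $J'$ be $J$ or $J\cup T$. Apply Proposition~\ref{prop:exchange} to $J'$ and $T$, with $g=\wh\Theta_{J'}$ and $h=\wh\Theta_T$. By (d), $g-h$ and all the $D_t$ are supported on a regular set. By (a) and \ref{C3},
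\[
\sum_t\|D_t\|_n^2\le\frac{6\kappa}5\sum_t\|D_t\|_{\Sigma_0}^2=\frac{6\kappa}5\|g-h\|_{\Sigma_0}^2\le\frac{3\kappa}2\|g-h\|_n^2 .
\]
The map $D\mapsto\wh L(h+D)-\wh L(h)-\|D\|_n^2$ is linear. Hence, for $\eta>0$,
\begin{equation}\label{eq:up}
\sum_t\{\wh L(h+\eta D_t)-\wh L(h)\}\le\eta\{\wh L(g)-\wh L(h)\}+\eta\Bigl(\frac{3\kappa\eta}2-1\Bigr)\|g-h\|_n^2 .
\end{equation}
By (b), $h+\eta D_t$ is supported on $K_{T_t}$ if $\eta=1$. The same is true for every $\eta$ if $J'=J\cup T$, because then $T\subseteq T_t$. In both cases, the stopping rule and \eqref{eq:ls} give
\[
\wh L(h+\eta D_t)-\wh L(h)\ge-\lambda\{c(T_t)-c(T)\}-n^{-1}1\{T_t\ne T\}.
\]
Sum over $t$, and use (c), (d), $c_j\ge1$ and $1/n\le\lambda/(2k)$. This yields
\begin{equation}\label{eq:down}
\sum_t\{\wh L(h+\eta D_t)-\wh L(h)\}\ge-\lambda\Bigl\{c(J')-c(T)+\frac5{2k}c(J'\sd T)\Bigr\}.
\end{equation}

First take $J'=J\cup T$ and $\eta=2/(3\kappa)$. Then \eqref{eq:up} and \eqref{eq:down} give $\eta F\le\{1+5/(2k)\}\lambda a\le2\lambda a$, which is \eqref{eq:forward}.

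Next take $J'=J$ and $\eta=1$. We have $\wh L(g)-\wh L(h)=N-F$ and $\|g-h\|_n^2\le2F+2N$. The right side of \eqref{eq:up} is thus at most $3(\kappa-1)F+3\kappa N$. Combining this with \eqref{eq:down} and \eqref{eq:forward}, and dividing by $\lambda$, gives \eqref{eq:swap}.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume \ref{C1} and \ref{C2}. Fix $I\subseteq[p]$ and $x\ge1$ with $|I|+x\le c_0n$. Each of the following holds with probability at least $1-Ce^{-x}$.
\begin{enumerate}[label=(\alph*)]
\item The set $I$ is regular.
\item Let $I\supseteq S$, and let $W$ be a fixed $r$-dimensional space of vectors supported on $I$, with $\Sigma$-orthogonal projection $\Pi_W$. Then
\[
\|\Pi_W\{\wh\Theta(I)-\Theta\}\|_\Sigma^2\le C(r+x+|I|^2/n)/n .
\]
In particular, $\|\wh\Theta(I)-\Theta\|_\Sigma^2\le C(|I|+x)/n$.
\item If $X$ is Gaussian and \eqref{eq:sdr} holds, the term $|I|^2/n$ in (b) can be replaced by $d$.
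\end{enumerate}
\end{lemma}

\begin{proof}
The statements are invariant under affine changes of $X_I$. We may therefore assume that $z=X_I$ is centered and isotropic, and we restrict all matrices to $I$. Let $t=2x$, and let $\|\cdot\|_{L^t}$ be the $L^t$ norm of a random variable.

Let $\zeta$ be the vector of coordinates of $z$ in an orthonormal basis of a fixed $r$-dimensional subspace $W$. Let $\bm Z$ be its $n\times r$ data matrix, and $\wh\Sigma_\zeta$ its sample covariance matrix. By \citet[Theorem 4.6.1]{vershynin2018}, for every $y>0$, with probability at least $1-2e^{-y}$,
\[
\|n^{-1}\bm Z^\T\bm Z-\Id\|\le C[\{(r+y)/n\}^{1/2}+(r+y)/n].
\]
The vector $n^{1/2}\bar\zeta$ is also sub-Gaussian with constant $\sigma$. Integrating the tails gives
\begin{equation}\label{eq:cov}
\bigl\|\|\wh\Sigma_\zeta-\Id\|\bigr\|_{L^t}+\bigl\|\|\bar\zeta\|\bigr\|_{L^t}\le C\Bigl(\frac{r+t}n\Bigr)^{1/2},\qquad
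\bigl\|\|\bm Z\|\bigr\|_{L^t}\le Cn^{1/2}.
\end{equation}
Taking $\zeta=z$ and applying Markov's inequality proves (a) when $c_0$ is small.

For (b), let $\wh\Xi$ be the sample covariance of $z$ and $u$, and put
\[
\Delta=\wh\Xi-\wh\Sigma\Theta=(\wh\Xi-\Xi)-(\wh\Sigma-\Id)\Theta .
\]
We claim that
\begin{equation}\label{eq:score}
\bigl\|\|\Pi_W\Delta\|_\F\bigr\|_{L^t}\le C\{(r+t)/n\}^{1/2}.
\end{equation}
In coordinates, $\Pi_W(\wh\Xi-\Xi)$ equals $n^{-1}\sum_l(\zeta_lu_l^\T-\E\zeta u^\T)-\bar\zeta\bar u^\T$. The last term is controlled by \eqref{eq:cov}, since $\|\bar u\|^2\le2$. By symmetrization, the $L^t$ norm of the centered sum is at most a constant times that of $\|\sum_l\xi_l\zeta_lu_l^\T\|_\F$, where the $\xi_l$ are independent standard normal variables. Given the data, this function of $\xi$ has mean at most $(2r)^{1/2}\|\bm Z\|$ and Lipschitz constant at most $2^{1/2}\|\bm Z\|$. Gaussian concentration and \eqref{eq:cov} bound its $L^t$ norm by $C\{n(r+t)\}^{1/2}$.

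For the other part of $\Delta$, write $\Theta\Theta^\T=\sum_i\rho_iv_iv_i^\T$ with orthonormal $v_i$. Then
\[
\|\Pi_W(\wh\Sigma-\Id)\Theta\|_\F^2=\sum_i\rho_i\|\Pi_W(\wh\Sigma-\Id)v_i\|^2 .
\]
Apply \eqref{eq:cov} to each space $W+\Span(v_i)$, and use the triangle inequality in $L^{t/2}$ together with $\sum_i\rho_i\le1$. This proves \eqref{eq:score}.

When $I$ is regular, $\Pi_W\{\wh\Theta(I)-\Theta\}=\Pi_W\Delta+\Pi_W(\wh\Sigma^{-1}-\Id)\Delta$. Apply \eqref{eq:cov} and \eqref{eq:score} to the whole space. With the required probability, the last term has norm at most $C(|I|+x)/n$. Squaring and using $x\le n$ proves (b).

For (c), enlarge $W$ to $W+\Span(\bm\beta)$, which has dimension $r'\le r+d$. Let $\zeta'$ be the coordinates of $z$ in the orthogonal complement. By \eqref{eq:sdr}, $\zeta'$ is a standard normal vector independent of $(\zeta,Y)$. Now let $\bm Z$ and $\bm Z'$ be the centered data matrices of $\zeta$ and $\zeta'$, and let $\wh\Theta^{(1)}$ and $\wh\Theta^{(2)}$ be the corresponding blocks of $\wh\Theta(I)$. The second block of $\Theta$ is zero, so the normal equations give
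\[
\wh\Theta^{(1)}-\Theta^{(1)}=\wh\Sigma_\zeta^{-1}\Pi_W\Delta-(\bm Z^\T\bm Z)^{-1/2}\,\Gamma\,\wh\Theta^{(2)},\qquad
\Gamma=(\bm Z^\T\bm Z)^{-1/2}\bm Z^\T\bm Z' .
\]
The first term is controlled by (a) and \eqref{eq:score}. The block $\wh\Theta^{(2)}$ depends on $\bm Z'$ only through its residual after projection onto the columns of $\bm Z$. Given this residual and all $(\zeta_l,y_l)$, the matrix $\Gamma$ has independent standard normal entries. Thus, with probability at least $1-e^{-x}$,
\[
\|\Gamma\wh\Theta^{(2)}\|_\F\le(\sqrt{r'}+\sqrt{2x})\|\wh\Theta^{(2)}\|_\F .
\]
When $I$ is regular, $\|(\bm Z^\T\bm Z)^{-1}\|\le5/(4n)$ and $\|\wh\Theta^{(2)}\|_\F^2\le\frac54\|\wh\Theta(I)\|_n^2\le\frac54$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:space}
If $I=K_{J\cup T}$ is regular, then
\[
\cL_\Sigma\le12\|\wh\Theta_T-\Theta\|_\Sigma^2/\rho_d,\qquad
\cL_{\Id}\le12\|\Sigma_{II}^{-1}\|\,\|\wh\Theta_T-\Theta\|_\Sigma^2/\phi_d .
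\]
\end{lemma}

\begin{proof}
Let $\widetilde\Theta$ be the $\wh\Sigma$-orthogonal projection of $\wh\Theta_T$ onto $\Span(\wh{\bm\beta})$. By the Eckart--Young theorem, it is a best approximation to $\wh\Theta_T$ in $\|\cdot\|_n$ among the elements of rank at most $d$ supported on $I$. Since $\Theta$ is such an element, $\|\widetilde\Theta-\Theta\|_n\le2\|\wh\Theta_T-\Theta\|_n$. Regularity gives $\|\widetilde\Theta-\Theta\|_\Sigma^2\le6\|\wh\Theta_T-\Theta\|_\Sigma^2$.

For $H\in\{\Sigma,\Id\}$, put $\wh P=P(H^{1/2}\wh{\bm\beta})$ and $P=P(H^{1/2}\bm\beta)$. Let $\omega$ be $\rho_d$ or $\phi_d$, respectively, so that $\omega P\preceq H^{1/2}\Theta\Theta^\T H^{1/2}$. As $\wh P$ has rank at most $d$,
\[
\cL_H\le2\,\tr\{(\Id-\wh P)P\}\le\frac2\omega\|(\Id-\wh P)H^{1/2}\Theta\|_\F^2\le\frac2\omega\|\Theta-\widetilde\Theta\|_H^2 .
\]
Finally, $\|D\|_\F^2\le\|\Sigma_{II}^{-1}\|\,\|D\|_\Sigma^2$ for $D$ supported on $I$.
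\end{proof}

\section{Proofs of the theorems}

Both losses are at most $2d$. By \eqref{eq:factor},
\begin{equation}\label{eq:trivial}
d\le1/\rho_d,\qquad d\le\|\Sigma_{SS}^{-1}\|/\phi_d\le\|\Sigma^{-1}\|/\phi_d .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $\Phi=c(J)+Me^{-\ell}+x$. If $\Phi>n/A$, the claim follows from \eqref{eq:trivial}. Assume therefore that $\Phi\le n/A$.

For each $U$ with $c(U)\le4n/A$, apply Lemma~\ref{lem:conc} to $K_U$ at level $x_U=\ell|U|+Me^{-\ell}+x$. This is allowed for large $A_0$, because $|K_U|+x_U\le c(U)+\Phi\le5n/A$. We have
\[
\sum_Ue^{-x_U}\le(1+e^{-\ell})^M\exp(-Me^{-\ell}-x)\le e^{-x}.
\]
Thus, with probability at least $1-Ce^{-x}$, all these sets $K_U$ are regular, and the second bound in Lemma~\ref{lem:conc}(b) holds for those with $U\supseteq J$. By \eqref{eq:apriori}, $2c(J\cup T)\le4n/A$. Hence Lemma~\ref{lem:local} applies, and
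\[
\tfrac56N\le\|\wh\Theta_{J\cup T}-\Theta\|_\Sigma^2\le C(\Phi+a')/n .
\]
For large $A_0$, \eqref{eq:swap} now gives $\frac38a'\le11\kappa^2a+\frac18(\Phi+a')$. Since $a\le\Phi$, we obtain $a'\le48\kappa^2\Phi$. Together with \eqref{eq:forward}, this yields
\[
\|\wh\Theta_T-\Theta\|_\Sigma^2\le\tfrac52F+2\|\wh\Theta_{J\cup T}-\Theta\|_\Sigma^2\le CAk\kappa^2\Phi/n .
\]
Lemma~\ref{lem:space} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sel}]
We may assume that $Me^{-\ell}\le1$. Then
\begin{equation}\label{eq:union}
\sum_{U\ne\emptyset}e^{-\ell|U|}=(1+e^{-\ell})^M-1\le2Me^{-\ell}.
\end{equation}
Condition \eqref{eq:margin} for the empty set and $\cR(S)\le1$ give $c(J)\le n/A$. Let $\Pi_U$ be the $\Sigma$-orthogonal projection onto the vectors supported on $K_U$.

We use two events. The first is that $K_U$ is regular for all $U$ with $c(U)\le4n/A$. By Lemma~\ref{lem:conc}(a) at level $\ell|U|$ and \eqref{eq:union}, it fails with probability at most $CMe^{-\ell}$.

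The second is that, for every $U\ne J$ with $c(U)\le n/A$,
\begin{equation}\label{eq:localnoise}
\|(\Id-\Pi_{J\cap U})(\wh\Theta_{J\cup U}-\Theta)\|_\Sigma^2\le C\,c(J\sd U)/n .
\end{equation}
To obtain it, apply Lemma~\ref{lem:conc} with $I=K_{J\cup U}$, with $W$ the range of $\Pi_{J\cup U}-\Pi_{J\cap U}$, and at level $\ell|J\sd U|$. The dimension of $W$ and the level add up to $c(J\sd U)$. In case (i), use part (b) and
\[
|I|^2/n\le2s^2/n+2c(U\setminus J)^2/n\le4c(J\sd U).
\]
In case (ii), use part (c) and $d\le\ell\le c(J\sd U)$. By \eqref{eq:union}, the second event also fails with probability at most $CMe^{-\ell}$.

Suppose that both events hold and that $T\ne J$. By \eqref{eq:apriori}, Lemma~\ref{lem:local} applies, and \eqref{eq:localnoise} holds for $U=T$. Since $(\Id-\Pi_J)\Theta=0$,
\[
N\le\tfrac65\|(\Id-\Pi_J)(\wh\Theta_{J\cup T}-\Theta)\|_\Sigma^2\le C(a+a')/n .
\]
For large $A_0$, the last term of \eqref{eq:swap} is therefore at most $(a+a')/(2k)$. It follows that
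\[
(1-3/k)a'\le\{1+3/k+9\kappa(\kappa-1)\}a,
\]
and so $a'\le\gamma a$. In particular $a>0$, and \eqref{eq:margin} applies to $T$. On the other hand, \eqref{eq:ls}, \eqref{eq:localnoise} and \eqref{eq:forward} give
\begin{align*}
\cR(S)-\cR(K_T)&=\|(\Id-\Pi_T)\Theta\|_\Sigma^2\\
&\le2\|(\Id-\Pi_T)\wh\Theta_{J\cup T}\|_\Sigma^2+2\|(\Id-\Pi_T)(\wh\Theta_{J\cup T}-\Theta)\|_\Sigma^2\\
&\le\tfrac52F+C(1+\gamma)a/n\le8\kappa\lambda a .
\end{align*}
The last step holds for large $A_0$, because $1+\gamma\le44\kappa^2$ and $\kappa\lambda=Ak\kappa^2/n$. This contradicts \eqref{eq:margin}. Hence $T=J$ and $\wh S=S$.

If $s+x\le c_0n$, the loss bounds follow from Lemma~\ref{lem:conc}(b) with $I=S$ and from Lemma~\ref{lem:space}. Otherwise they follow from \eqref{eq:trivial}.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

If $M_0\ge2$ distributions have pairwise Kullback--Leibler divergences at most $(\log M_0)/8$, every test among them errs with probability at least $1/5$ under one of them. This follows from Fano's inequality for $M_0\ge3$, and from Pinsker's inequality for $M_0=2$.

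Take nonzero orthogonal vectors $\beta_1,\dots,\beta_d$ of norm at most one, and positive probabilities $\alpha_1,\dots,\alpha_d$. Independently of $X$ and of each other, draw an index $j$ with probability $\alpha_j$ and a variable $\xi\sim N(0,1)$. Set $Y=o_j$ if $\beta_j^\T X+\xi>0$, and $Y=o_0$ otherwise. Then \eqref{eq:sdr} holds. Gaussian integration by parts gives
\[
\Xi=\sum_j\alpha_j\{2\pi(1+\|\beta_j\|^2)\}^{-1/2}\beta_j\{\psi(o_j)-\psi(o_0)\}^\T .
\]
The matrix in the hypothesis is the Gram matrix of the vectors $\psi(o_j)-\psi(o_0)$. Hence $\Lambda$ has column space $\Span(\beta_1,\dots,\beta_d)$, and
\begin{equation}\label{eq:probit}
\Lambda\succeq\frac\nu{4\pi}\sum_j\alpha_j^2\beta_j\beta_j^\T .
\end{equation}
Revealing $j$ and $\beta_j^\T X+\xi$ can only increase divergences. So replacing $\beta_1$ by $\beta_1'$ gives a divergence of at most $n\|\beta_1-\beta_1'\|^2/2$ between the laws of the samples.

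(a) We use the sparse Varshamov--Gilbert lemma \citep[Lemma 4.14]{rigollet2023}. It gives $M_0$ binary vectors on the last $p-d$ coordinates, each with $s-d$ ones, at pairwise Hamming distance at least $(s-d)/2$, where
\[
\log M_0\ge\frac{s-d}8\log\Bigl\{1+\frac{p-d}{2(s-d)}\Bigr\}.
\]
This is of order $s\log(ep/s)$. Normalize the vectors to unit length, so that distinct ones satisfy $0\le v^\T v'\le3/4$.

Let $e_i$ be the coordinate vectors, and put $\delta^2=16\pi\rho/\nu\le1$. For $j\ge2$, take $\beta_j=e_j$ and $\alpha_j=1/(2d)$, so that $\alpha_1\ge1/2$. Take
\[
\beta_1=\delta\{(1-t^2)^{1/2}e_1+tv\},\qquad t^2=\min\{1,\log M_0/(8n\delta^2)\}.
\]
By \eqref{eq:probit}, $\rho_d\ge\rho$. The pairwise divergences are at most $n\delta^2t^2\le(\log M_0)/8$. The squared Frobenius distance between two of the projections is at least $2t^2(1-v^\T v')\ge t^2/2$. Thus every estimator has loss at least $t^2/8$ with probability at least $1/5$ under one of the models.

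(b) Take $d=1$ and $\beta_1=\delta(e_1+\dots+e_{s-1}+e_j)$ for $j=s,\dots,p$, where $\delta^2=4\pi\tau/\nu$. For small $c_*$, we have $\|\beta_1\|\le1$, and the divergences are at most $n\delta^2\le\frac18\log(p-s+1)$. By \eqref{eq:probit}, $\cR(S)-\cR(I)=\sum_{i\in S\setminus I}\Lambda_{ii}\ge\tau|S\setminus I|$. The $p-s+1$ active sets are distinct, so the testing bound proves the claim. \qed

\begin{thebibliography}{99}
\bibitem[Chan and Har-Peled(2012)]{chan2012} Chan, T. M. and Har-Peled, S. (2012). Approximation algorithms for maximum independent set of pseudo-disks. \emph{Discrete Comput. Geom.} 48, 373--392.

\bibitem[Cygan et~al.(2015)]{cygan2015} Cygan, M., Fomin, F. V., Kowalik, {\L}., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M. and Saurabh, S. (2015). \emph{Parameterized Algorithms}. Springer.

\bibitem[Guo et~al.(2020)]{guo2020} Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

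\bibitem[Hazimeh and Mazumder(2020)]{hazimeh2020} Hazimeh, H. and Mazumder, R. (2020). Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. \emph{Oper. Res.} 68, 1517--1537.

\bibitem[Kelner et~al.(2021)]{kelner2021} Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. \emph{Proc. FOCS}. arXiv:2106.09207.

\bibitem[Korhonen(2021)]{korhonen2021} Korhonen, T. (2021). A single-exponential time 2-approximation algorithm for treewidth. \emph{Proc. FOCS}.

\bibitem[Li(1991)]{li1991} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

\bibitem[Lin et~al.(2021)]{lin2021} Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. \emph{Ann. Statist.} 49, 1--20.

\bibitem[Lin et~al.(2019)]{lin2019} Lin, Q., Zhao, Z. and Liu, J. S. (2019). Sparse sliced inverse regression via Lasso. \emph{J. Amer. Statist. Assoc.} 114, 1726--1739.

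\bibitem[Lyons(2013)]{lyons2013} Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.

\bibitem[Mai et~al.(2023)]{mai2023} Mai, Q., Shao, X., Wang, R. and Zhang, X. (2023). Slicing-free inverse regression in high-dimensional sufficient dimension reduction. arXiv:2304.06201.

\bibitem[Mustafa and Ray(2010)]{mustafa2010} Mustafa, N. H. and Ray, S. (2010). Improved results on geometric hitting set problems. \emph{Discrete Comput. Geom.} 44, 883--895.

\bibitem[Petersen and M\"uller(2019)]{petersen2019} Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.

\bibitem[Rigollet and H\"utter(2023)]{rigollet2023} Rigollet, P. and H\"utter, J.-C. (2023). High-dimensional statistics. arXiv:2310.19244.

\bibitem[Shen et~al.(2012)]{shen2012} Shen, X., Pan, W. and Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. \emph{J. Amer. Statist. Assoc.} 107, 223--232.

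\bibitem[Tan et~al.(2020)]{tan2020} Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. \emph{Ann. Statist.} 48, 64--85.

\bibitem[Tropp(2012)]{tropp2012} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Weng et~al.(2024)]{weng2024} Weng, J., Ke, C. and Wang, P. (2024). Sparse Fr\'echet sufficient dimension reduction via nonconvex optimization. \emph{Conference on Parsimony and Learning}, PMLR 234, 39--53.

\bibitem[Weng et~al.(2023)]{weng2023} Weng, J., Tan, K., Wang, C. and Yu, Z. (2023). Sparse Fr\'echet sufficient dimension reduction with graphical structure among predictors. arXiv:2310.19114.

\bibitem[Ying and Yu(2022)]{ying2022} Ying, C. and Yu, Z. (2022). Fr\'echet sufficient dimension reduction for random objects. \emph{Biometrika} 109, 975--992.

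\bibitem[Yu et~al.(2016)]{yu2016} Yu, Z., Dong, Y. and Zhu, L.-X. (2016). Trace pursuit: a general framework for model-free variable selection. \emph{J. Amer. Statist. Assoc.} 111, 813--821.

\bibitem[Zhang et~al.(2024)]{zhang2024} Zhang, Q., Xue, L. and Li, B. (2024). Dimension reduction for Fr\'echet regression. \emph{J. Amer. Statist. Assoc.} 119, 2733--2747.

\bibitem[Zhang(2011)]{zhang2011} Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} 57, 4689--4708.

\bibitem[Zhang et~al.(2014)]{zhang2014} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proc. COLT}, 921--948.
\end{thebibliography}

\end{document}
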